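\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\ori}{\mathrm{ori}}
\newcommand{\sur}{\mathrm{sur}}
\newcommand{\team}{\mathrm{team}}
\newcommand{\hG}{\widehat G}

\title{Multinomial Subset Routing with Exact Activation Constraints and Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multinomial Subset Routing (MSR), a learner forms a team by $M$ independent draws from a distribution over $K$ experts, sees only the team's sum-max reward, and must keep long-run activation costs between lower and upper bounds. Zhou and Huang replace these nonconvex constraints by a linear surrogate. Assuming that the surrogate optimum gives every expert probability at least $\gamma$, they prove regret $O(\sqrt{MKT(1/\gamma+M)})$ against it over $T$ rounds. The surrogate, however, can be infeasible or lose an unbounded factor in reward.
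We propose OMD-Anchoring, which meets the original constraints in expectation in every round and requires only that they be feasible. Its regret is $O(\sqrt{MKT})$ both against the surrogate optimum and against a fraction exceeding $1-1/e$ of the original optimum. The rate is minimax optimal for the first benchmark, and no polynomial-time learner improves the constant $1-1/e$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. At the factor $1-1/e$ itself, a variant has regret $O(M^2K\log M)$, independent of $T$. For the surrogate problem we also reduce the average constraint violation from $O(T^{-1/2})$ to $O(T^{-1})$.
\end{abstract}

\section{Introduction}

A router that sends tasks to small teams of experts has to learn which experts complement one another, often from one score per team. It may also have to respect budgets and guarantee each expert a share of the work. \citet{zhou} model this as \textbf{Multinomial Subset Routing (MSR)}. The team consists of the distinct outcomes of $M$ draws from a distribution $q$, so expert $i$ is active with probability $1-(1-q_i)^M$. Their method replaces this probability by $Mq_i$ in upper constraints and by $q_i$ in lower constraints, and competes with the best distribution satisfying the resulting surrogate.

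\paragraph{A motivating example.}
Take $M=2$ and promise each of three workers half of the tasks. Uniform routing keeps the promise, since each worker is active with probability $5/9$. The surrogate asks for $q_i\ge1/2$ three times and is infeasible. A feasible surrogate can also be poor. Suppose that a trainee must see a fraction $1-\varepsilon$ of the tasks and that only a second worker produces reward. Giving that worker probability $\sqrt\varepsilon$ is feasible and earns at least $\sqrt\varepsilon$. The surrogate earns at most $2\varepsilon$.

Working with the true constraints raises two difficulties. The expected reward is concave in $q$, but the constraints are not convex in $q$. The constraints are linear in the activation probabilities, but the reward is not concave in them. In addition, lower bounds restrict exploration: the learner cannot freely shrink its team to measure marginal gains.

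\textbf{OMD-Anchoring} addresses both. It realizes prescribed activation probabilities by giving the unused sampling mass to one random expert, the \emph{anchor}. The marginal gains of this sampler bound its shortfall from a constant fraction of any team's reward by a linear function of the activation probabilities. Repeated draws of the same expert allow us to estimate that function without changing the play, and online mirror descent (OMD) does the rest.

We make four contributions. First, we improve the main theorem of \citet{zhou} from $2\sqrt{2MKT(1/\gamma+M-1)}$ to $2\sqrt{MKT}$, remove its floor assumption, and prove a matching lower bound. The same run has average violation $O(1/T)$. Second, at the same regret rate, we compete with more than a $1-1/e$ fraction of the original optimum under arbitrary feasible two-sided constraints. Their constant-factor guarantee needs upper constraints only, together with a costless dummy expert. Third, we make the regret at factor $1-1/e$ independent of the horizon. Fourth, we show that this constant is optimal for efficient learners and that our general violation bound is optimal for all learners.

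\section{Related Work}

\paragraph{Constrained routing and online learning.}
The model and the surrogate are due to \citet{zhou}. Long-run constraints are central to bandits with knapsacks \citep{bwk,agrawal}. Minimum selection frequencies have been studied for linear rewards with per-arm feedback \citep{li19} and for known submodular objectives \citep{li21,tang}. Here the rewards are nonlinear, adversarial, and observed only in aggregate.

\paragraph{Sum-max and submodular bandits.}
\citet{pasteris} proved concavity of the expected sum-max reward and introduced the count-based gradient estimator that we use. Their analysis gives regret $O(\sqrt{M(K+M)T\log K})$ against a fixed distribution. Adding a projection to their method would already remove the floor $\gamma$, at that rate. For all monotone submodular rewards under a cardinality constraint, \citet{nikolaou} obtain $(1-1/e)$-regret $O(M\sqrt{KT\log(K/M)})$, and \citet{quinn} obtain a horizon-independent bound $O((K-M)M^3)$. Matroid constraints admit order $T^{2/3}$ \citep{wan,quinn}. These guarantees are for downward-closed constraints and do not cover participation requirements. For monotone DR-submodular functions queried only inside a general convex set, \citet{origin} show that $1/2$ is the optimal factor, and attain it with bandit regret $O(T^{3/4})$. That barrier does not apply here, because sum-max rewards are coverage functions and teams need only be feasible on average.

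\paragraph{Techniques.}
Reducing approximate regret to linear regret follows \citet{linearizable} and \citet{quinn}. Correcting inclusion probabilities by one special draw is reminiscent of \citet{sampford}. The square-root regularizer comes from \citet{audibert} and \citet{zimmert}. Our update is a smooth form of clipping with a bonus \citep{dorn,zhao}, in the spirit of \citet{catoni}, and we combine two samplers by importance weighting as in \citet{corral}. The log barrier for multiplicative guarantees is from \citet{foster}. Spending an $\Omega(1/M)$ surplus over $1-1/e$ is an idea of \citet{nikolaou} and \citet{quinn}. The new ingredients are the anchored sampler, its linearization, and the estimation of that linearization from collisions.

\section{Problem Setup}

Let $K,M\ge2$, and let $\Delta_K$ be the simplex on $[K]$. Rewards $r_1,\dots,r_T:2^{[K]}\to[0,1]$ are fixed in advance and hidden. In round $t$ the learner selects $q_t\in\Delta_K$, possibly at random, and makes $M$ independent draws from it. The distinct outcomes form the team $A_t$. The learner sees $r_t(A_t)$ and pays $\ell_t=\sum_{i\in A_t}c_i$, where the vectors $c_i\in[0,\bar c]^d$ are known. We write $x(J)=\sum_{i\in J}x_i$ and
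\[
g(p)=1-(1-p)^M .
\]
On $[0,1]$, the function $g$ is increasing and concave, with $p\le g(p)\le Mp$.

\paragraph{Sum-max reward.}
Each reward has the form $r(A)=\sum_{k=1}^N\max_{i\in A}V_{k,i}$ with $V\ge0$ and $r(\emptyset)=0$. This is the class of \citet{pasteris}, normalized at the empty set. Integrating over the level sets of each row gives
\begin{equation}\label{eq:cover}
r(A)=\sum_{\emptyset\ne J\subseteq[K]}w_J\,\ind{A\cap J\ne\emptyset},\qquad w_J\ge0 .
\end{equation}
In particular, $r$ is monotone and submodular. Let $\Phi^r(q)$ be the expected reward of $M$ draws from $q$.

\paragraph{Operational constraints.}
The coordinates split into upper constraints $\mathcal U$ and lower constraints $\mathcal L$, with a two-sided requirement listed once in each. The target is
\[
S^{\ori}=\{v\in\mathbb R^d: v^{(j)}\le u_j\ (j\in\mathcal U),\ v^{(j)}\ge l_j\ (j\in\mathcal L)\}.
\]
The feasible distributions form the set $Q^{\ori}=\{q\in\Delta_K:\sum_ig(q_i)c_i\in S^{\ori}\}$. The surrogate $Q^{\sur}\subseteq Q^{\ori}$ is the polytope on which $M\sum_iq_ic_i^{(j)}\le u_j$ for $j\in\mathcal U$ and $\sum_iq_ic_i^{(j)}\ge l_j$ for $j\in\mathcal L$.

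We also describe feasibility through activation probabilities. Put $h=g^{-1}$ if $\mathcal L\ne\emptyset$, and $h(x)=x/M$ otherwise. In both cases $h$ is increasing and convex, and $g(h(x))\le x\le Mh(x)$. Define the compact convex set
\begin{equation}\label{eq:X}
X=\Bigl\{x\in[0,1]^K:\ \sum_ih(x_i)\le1\le\sum_ix_i,\quad \sum_ix_ic_i\in S^{\ori}\Bigr\}.
\end{equation}
Every $x\in X$ has $1\le\|x\|_1\le M$. Since $h(g(q_i))\le q_i\le g(q_i)$, the activation vector of any mixture of routing distributions satisfies the two inequalities in \eqref{eq:X}.

\begin{assumption}\label{ass}
The set $X$ is nonempty.
\end{assumption}

By compactness and Jensen's inequality, no learner has vanishing expected violation when this assumption fails.

\paragraph{Benchmarks and performance criteria.}
For compact $Q\subseteq\Delta_K$, let $\OPT_Q=\max_{q\in Q}\frac1T\sum_t\Phi^{r_t}(q)$, with $\OPT_\emptyset=0$. The choices $Q^{\sur}$ and $Q^{\ori}$ give $\OPT_{\sur}$ and $\OPT_{\ori}$. Our strongest benchmark allows an arbitrarily correlated random team $O$:
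\[
\OPT_{\team}=\max\Bigl\{\tfrac1T\sum_t\E\,r_t(O):\ \E\,\mathbf 1_O\in X\Bigr\}\ \ge\ \OPT_{\ori}\ \ge\ \OPT_{\sur}.
\]
It covers all mixtures of routing distributions that are feasible on average. If $\mathcal L=\emptyset$, it covers all feasible distributions over nonempty teams of size at most $M$. With $\ALG=\frac1T\sum_t\Phi^{r_t}(q_t)$, the criteria of \citet{zhou} are
\[
\mathcal R_1(T)=\OPT_{\sur}-\ALG,\qquad
\mathcal R_2(T)=\operatorname{dist}\Bigl(\tfrac1T\sum_t\ell_t,\ S^{\ori}\Bigr),
\]
where the distance is Euclidean. Our approximation factor is
\[
\alpha=1-\Bigl(1-\frac1{M+1}\Bigr)^{M+1},\qquad 1-\frac1e<\alpha\le\frac{19}{27}<\frac1{\sqrt2}.
\]

\section{OMD-Anchoring}

We first reduce the constrained problem to linear optimization over $X$, and then give the estimators and the update. The lemmas are proved in Appendix~\ref{app:aux}.

\subsection{Reward and Constraint Reduction}

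Given $x\in X$ and $\beta\in[0,1]$, define a distribution $p$ on \emph{tokens} $\{0,\dots,K\}$ by
\[
p_i=h(\beta x_i)\quad(i\in[K]),\qquad p_0=1-\sum_{i\in[K]}p_i .
\]
The \emph{anchored sampler} draws an anchor $I$ from some $\pi\in\Delta_K$ and, independently, tokens $b_1,\dots,b_M$ from $p$. Token $i\ge1$ selects expert $i$, and token $0$ selects $I$. Given $I$, these are $M$ independent draws from $(p_1,\dots,p_K)+p_0e_I\in\Delta_K$, so the play is legal in MSR. Let $A$ be the team, and let $A^-$ be the team selected by the first $M-1$ tokens.

\begin{lemma}[Activation probabilities]\label{lem:anchor}
For every $x\in X$ there are $\beta\in[0,1]$ and $\pi\in\Delta_K$ such that
\begin{equation}\label{eq:anchor}
\pi_i\bigl(g(p_i+p_0)-g(p_i)\bigr)=(1-\beta)x_i\qquad(i\in[K]).
\end{equation}
For this choice $\Pr(i\in A)\le x_i$, with equality if $\mathcal L\ne\emptyset$. Hence the expected cost lies in $S^{\ori}$.
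\end{lemma}

Fix such a choice for each $x$. For a reward $r$, define $m\in\mathbb R_+^K$ by
\[
m_i=\begin{cases}\E[r(A^-\cup\{i\})-r(A^-)]&\text{if }\beta\ge1/4,\\ \alpha\,r(\{i\})&\text{if }\beta<1/4.\end{cases}
\]
In the second case the team is usually the anchor alone, so singleton values are the quantities we can observe.

\begin{lemma}[Linearization]\label{lem:linear}
For every sum-max reward $r$, every $x\in X$, and every $O\subseteq[K]$,
\[
\alpha\,r(O)\le\E\,r(A)+\langle m,\mathbf 1_O-x\rangle .
\]
\end{lemma}

\subsection{OMD-Anchoring Algorithm}

The algorithm has two modes. The \emph{direct mode} works on a compact convex set $Q\subseteq Q^{\ori}$, such as $Q^{\sur}$. The \emph{anchored mode} works on $X$. Each supplies an estimate $\hG$ and scales $\sigma_a$. In each mode we omit coordinates that vanish on its whole domain, and we only use points whose remaining coordinates are positive. Let $n_i$ count the draws (or tokens) equal to $i$, and let $\bar r=r(A)-\frac12$.

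At $q\in Q$, the direct mode routes with $q$ and sets
\[
\hG_i=\bar r\,(n_i/q_i-M+1),\qquad \sigma_i=\sqrt M/2 .
\]

At $x\in X$, the anchored mode runs the anchored sampler and uses the coordinates $y(x)=(x,\|x\|_1,1)$. It needs $\E\,r(A^-)$, although it always makes $M$ draws. A round with two equal tokens is effectively a round with $M-1$ draws, which suggests the collision statistic
\[
\Gamma_\tau=\sum_{0\le i\le K:\ p_i>\tau}\Bigl(\frac{n_i}M-\frac{n_i(n_i-1)}{M(M-1)p_i}\Bigr).
\]
A positive threshold $\tau$ is needed only for Theorem~\ref{thm:const}. For $i\in[K]$, set
\begin{align}
\hG_i&=\bar r\Bigl(\frac{n_i}{Mp_i}-1\Bigr),&\hG_{K+1}&=\bar r\,\Gamma_0&&\text{if }\beta\ge1/4,\label{eq:big}\\
\hG_i&=\alpha\,r(A)\,\frac{\ind{I=i,\ n_0=M}}{\pi_ip_0^M},&\hG_{K+1}&=0&&\text{if }\beta<1/4.\label{eq:small}
\end{align}
In both cases $\hG_{K+2}=\bar r-\sum_{i\le K}x_i\hG_i-\|x\|_1\hG_{K+1}$. The scales are $\sigma_i=1$ for $i\le K$, $\sigma_{K+1}=\sqrt{K/M}$, and $\sigma_{K+2}=\frac12+\sqrt M+\sqrt K$.

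\begin{lemma}[Estimators]\label{lem:est}
In the direct mode, $q_i\E\hG_i^2\le\sigma_i^2$ and
\[
\langle\E\hG,q'\rangle\ge\Phi^r(q')-\tfrac12\qquad(q'\in Q),
\]
with equality at $q'=q$. In the anchored mode, $y_a(x)\E\hG_a^2\le\sigma_a^2$ and
\[
\langle\E\hG,y(x')\rangle=\E\,r(A)-\tfrac12+\langle m,x'-x\rangle\qquad(x'\in X).
\]
\end{lemma}

Mirror descent runs on the convex hull of the two domains,
\[
\mathcal Z=\{(\theta q,\ (1-\theta)y(x)):\ \theta\in[0,1],\ q\in Q,\ x\in X\}.
\]
To run one mode alone, fix $\theta\in\{0,1\}$ and omit the other block. In particular, we fix $\theta=0$ if $Q=\emptyset$. The regularizer is $\psi(z)=-2\sum_a\sigma_a\sqrt{z_a}$, with Bregman divergence
\[
D(z',z)=\sum_a\sigma_a\bigl(z'_a/\sqrt{z_a}+\sqrt{z_a}-2\sqrt{z'_a}\bigr).
\]

\begin{algorithm}[H]
\caption{OMD-Anchoring}\label{alg}
\begin{enumerate}
\item \textbf{Input:} the sets $Q$ and $X$, and the horizon $T$.
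\item Set $z_1=\arg\min_{z\in\mathcal Z}\psi(z)$ and $\phi(\zeta)=\zeta+\sqrt{1+\zeta^2}$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Write $z_t=(\theta q,(1-\theta)y(x))$.
\item With probability $\theta$, play the direct mode at $q$ and set $\hG_t=(\hG/\theta,0)$.
\item Otherwise, play the anchored mode at $x$ and set $\hG_t=(0,\hG/(1-\theta))$.
\item For each coordinate $a$, set
\[
\zeta_a=\frac{\sqrt{z_{t,a}}\,\hG_{t,a}}{\sigma_a\sqrt T}+\frac1T,\qquad \tilde z_a=z_{t,a}\,\phi(\zeta_a)^2 .
\]
\item Set $z_{t+1}=\arg\min_{z\in\mathcal Z}D(z,\tilde z)$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

A round requires one convex program in $O(K)$ variables and one scalar equation for $\beta$. We treat both as solved exactly.

\section{Theoretical Guarantees}

Assumption~\ref{ass} is in force throughout. All proofs not given here are in the appendix.

\subsection{Reward and constraint guarantees}

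\begin{theorem}[Reward regret]\label{thm:reward}
Let $Q\subseteq Q^{\ori}$ be compact and convex.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} satisfies
\[
T\bigl(\max\{\OPT_Q,\ \alpha\,\OPT_{\team}\}-\E[\ALG]\bigr)\le14\sqrt{MKT}.
\]
\item[(b)] If $Q\ne\emptyset$, the direct mode alone satisfies $T(\OPT_Q-\E[\ALG])\le2\sqrt{MKT}$. This part also holds if the matrices $V$ have negative entries.
\end{enumerate}
\end{theorem}

For $Q=Q^{\sur}$, part (b) reads $T\,\E[\mathcal R_1(T)]\le2\sqrt{MKT}$. Any floor satisfies $\gamma\le1/K$, so this improves Theorem~1 of \citet{zhou} by a factor of at least $\sqrt{2K}$ whenever that theorem applies. Part (a) covers both instances in the motivating example.

\begin{theorem}[Constraint regret]\label{thm:viol}
\leavevmode
\begin{enumerate}
\item[(a)] With either or both modes, the expected cost of each round, given the past, lies in $S^{\ori}$, and
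\[
\E[\mathcal R_2(T)]\le\frac{\bar c}2\sqrt{\frac{d(M+1)}T}.
\]
\item[(b)] With the direct mode alone on $Q^{\sur}\neq\emptyset$,
\[
\E[\mathcal R_2(T)]\le\frac1T\Bigl(2\sum_{j=1}^d\kappa_j^2\Bigr)^{1/2}.
\]
Here $\kappa_j=2\bar c$ for $j\in\mathcal L$. For $j\in\mathcal U$, $\kappa_j=\bar c\,(M+4\sum_ic_i^{(j)}/u_j)$ if $u_j>0$, and $\kappa_j=0$ otherwise.
\end{enumerate}
\end{theorem}

For comparison, the bound of \citet{zhou} is $O(M\bar c\sqrt{d\log(2d)/T})$ plus an approachability error. The next result shows that Theorems~\ref{thm:reward} and~\ref{thm:viol}(a) have the optimal order.

\begin{proposition}[Lower bounds]\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $K\ge8M$ and $T\ge MK$, and impose no constraints. Every learner has $T\,\E[\mathcal R_1(T)]\ge\sqrt{MKT}/320$ on some sum-max sequence with $N=1$.
\item[(b)] For $K=M$ and every $d$, there is an instance with $Q^{\ori}\ne\emptyset$ on which every MSR learner has $\E[\mathcal R_2(T)]\ge2^{-12}\bar c\sqrt{dM/T}$.
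\end{enumerate}
\end{proposition}

\citet{pasteris} ask whether order $\sqrt{MKT}$ is necessary. Part (a) shows that it is for regret against the best distribution, which is the quantity their analysis controls. It makes no claim about approximate regret.

\subsection{Approximation of the original benchmark}

For an important family of constraints, no approximation is needed.

\begin{corollary}[Individual capacities]
Suppose that each upper constraint involves a single expert and that $Q^{\ori}\ne\emptyset$. The lower constraints may be arbitrary. Then the direct mode on $Q^{\ori}$ satisfies $T(\OPT_{\ori}-\E[\ALG])\le2\sqrt{MKT}$.
\end{corollary}

Each upper constraint then bounds one $q_i$, and each lower constraint is a superlevel set of a concave function. Thus $Q^{\ori}$ is convex and Theorem~\ref{thm:reward}(b) applies. A single shared budget, in contrast, already forces the factor $1-1/e$.

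\begin{proposition}[Optimality of the constant]\label{prop:hard}
Fix $\varepsilon\in(0,1/e)$ and $s>0$. Consider instances whose only constraint is an upper bound $u\ge1$ on the average team size. Suppose that a learner runs in time $\mathrm{poly}(K,M,T)$ and keeps both
\[
(1-1/e+\varepsilon)\OPT_{\ori}-\E[\ALG]\qquad\text{and}\qquad\E[\mathcal R_2(T)]
\]
below $\mathrm{poly}(K,M)\,T^{-s}$ on all such instances. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proposition}

At this constant, the total cost of learning is bounded.

\begin{theorem}[Horizon-independent regret]\label{thm:const}
The variant of the anchored mode in Appendix~\ref{app:const} does not use $T$ and satisfies Theorem~\ref{thm:viol}(a). For an absolute constant $C$ and every $T$,
\[
T\bigl((1-1/e)\OPT_{\team}-\E[\ALG]\bigr)\le CM^2K\log M .
\]
\end{theorem}

Without operational constraints, $\OPT_{\team}$ is at least the value of the best team of size $M$. For sum-max rewards and $K\ge2M$, Theorem~\ref{thm:const} therefore also improves the order $KM^3$ of \citet{quinn}, whose reward class is larger.

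\subsection{Contextual extension}

Suppose that each round begins by revealing a context from a finite set $\mathcal C$, with the sequence fixed in advance. Let $\OPT^{\mathrm{ctx}}$ be the benchmark of Theorem~\ref{thm:reward}(a), computed separately on the rounds of each context and averaged by context frequency.

\begin{corollary}[Contextual reward regret]\label{cor:ctx}
Run one copy of Algorithm~\ref{alg} per context, restarting it with horizons $1,2,4,\dots$ counted in visits. Then Theorem~\ref{thm:viol}(a) holds and $T(\OPT^{\mathrm{ctx}}-\E[\ALG])\le48\sqrt{|\mathcal C|MKT}$.
\end{corollary}

\section{Conclusion}

MSR can be learned under its original two-sided constraints with no floor, feasibility margin, or dummy expert. The regret rate, the general violation rate, and the constant $1-1/e$ each have a matching lower bound. Our results hold in expectation for known costs, and we report no experiments. We leave open the best horizon-independent bound, and whether the $O(1/T)$ violation can be combined with Theorem~\ref{thm:reward}(a) when the surrogate is feasible.

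\appendix

\section{Auxiliary Lemmas}\label{app:aux}

Throughout the appendix, $\E_t$ denotes expectation given the history before round $t$.

\subsection{Proof of Lemma~\ref{lem:anchor}}

If $\sum_ih(x_i)=1$, take $\beta=1$ and any $\pi$. Both sides of \eqref{eq:anchor} then vanish. Otherwise $p_0>0$ for all $\beta\in[0,1]$, so the function
\[
\beta\longmapsto\sum_i\frac{(1-\beta)x_i}{g(p_i+p_0)-g(p_i)}
\]
is continuous. It equals $\|x\|_1\ge1$ at $\beta=0$ and vanishes at $\beta=1$. Choose $\beta$ at which it equals $1$, and let $\pi_i$ be the $i$th summand. Conditioning on the anchor gives
\[
\Pr(i\in A)=(1-\pi_i)g(p_i)+\pi_ig(p_i+p_0)=g(h(\beta x_i))+(1-\beta)x_i .
\]
This is at most $x_i$, with equality if $h=g^{-1}$. Costs are nonnegative, so the expected cost lies in $S^{\ori}$ in both cases. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}

\textbf{Step 1: the case $\beta<1/4$.}
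By monotonicity and \eqref{eq:anchor},
\[
\E\,r(A)\ge\sum_i\pi_ig(p_i+p_0)\,r(\{i\})\ge(1-\beta)\sum_ix_ir(\{i\})\ge\langle m,x\rangle,
\]
since $1-\beta>3/4>\alpha$. Subadditivity gives $\alpha r(O)\le\langle m,\mathbf 1_O\rangle$, and the claim follows.

\textbf{Step 2: reduction to one set.}
Let $\beta\ge1/4$. By \eqref{eq:cover}, we may take $r(A)=\ind{A\cap J\ne\emptyset}$. Let $v$ and $v^-$ be the probabilities that $A$ and $A^-$ miss $J$, and let $\rho=r(O)\in\{0,1\}$. Then $m=v^-\mathbf 1_J$ and $|O\cap J|\ge\rho$, so it suffices to prove
\begin{equation}\label{eq:key}
v+v^-\bigl(x(J)-\rho\bigr)\le1-\alpha\rho .
\end{equation}
Put $s=p(J)$ and $w=\pi(J)$. If $s=1$, then $v=v^-=0$ and \eqref{eq:key} holds. Otherwise let $\lambda=1-(1-p_0/(1-s))^{M-1}\in[0,1]$.

\textbf{Step 3: miss probabilities and activations.}
One draw misses $J$ with probability $1-s$ if $I\notin J$, and with probability $1-s-p_0$ if $I\in J$. Hence
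\begin{align*}
v^-&=(1-s)^{M-1}(1-w\lambda),\\
v&=(1-s)v^--wp_0(1-s)^{M-1}(1-\lambda)\le v^-\bigl(1-s-wp_0(1-\lambda)\bigr).
\end{align*}
We have $\beta x_i\le Mp_i$. Concavity of $g$ and \eqref{eq:anchor} give $(1-\beta)x_i\le\pi_ig(p_0)$. Also $(1-p_0)^{M-1}\ge1-\lambda$, so $g(p_0)\le\lambda+p_0(1-\lambda)$. Summing over $i\in J$ yields
\[
x(J)\le Ms+w\lambda+wp_0(1-\lambda).
\]

\textbf{Step 4: combination.}
The terms $wp_0(1-\lambda)$ cancel, and the left side of \eqref{eq:key} is at most
\[
(1-s)^{M-1}(1-w\lambda)\bigl(1-\rho+(M-1)s+w\lambda\bigr).
\]
These $M+1$ factors are nonnegative and sum to $M+1-\rho$. By the AM--GM inequality, their product is at most $(1-\rho/(M+1))^{M+1}=1-\alpha\rho$. \qed

\subsection{The collision statistic}

\begin{lemma}\label{lem:coll}
Let $p$ be any token distribution, $0\le\tau\le1/2$, and $H=\{i:p_i>\tau\}$. For a set function $f$, put $f_i=\E[f(A)\mid b_1=i]$ and $f_{ii}=\E[f(A)\mid b_1=b_2=i]$.
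\begin{enumerate}
\item[(i)] $\E[f(A)\Gamma_\tau]=\sum_{i\in H}p_i(f_i-f_{ii})$. In particular, $\E\Gamma_0=0$ and $\E[f(A)\Gamma_0]=\E f(A)-\E f(A^-)$.
\item[(ii)] $\E\Gamma_0^2\le(|\operatorname{supp}p|-1)/\binom M2\le4K/M^2$.
\item[(iii)] If $\tau>0$, then $M^2\,\E[\Gamma_\tau^2\mid b_1]\le8K+16/(M\tau)+2M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Exchangeability gives $\E[f(A)n_i]=Mp_if_i$ and $\E[f(A)n_i(n_i-1)]=M(M-1)p_i^2f_{ii}$. A repeated token adds no expert, so $\sum_ip_if_{ii}=\E f(A^-)$. This proves (i).

For the moments, define
\[
\chi(b,b')=\frac{\ind{b=b'\in H}}{p_b}-\ind{b\in H}-\ind{b'\in H}+p(H)
\]
and $U=\binom M2^{-1}\sum_{j<k}\chi(b_j,b_k)$. Then $-\Gamma_\tau=U+(n(H)/M-p(H))$, and the last term vanishes when $\tau=0$.

Fix $b$ and draw $b'\sim p$. Then $\chi(b,b')$ is the centered version of $\ind{b=b'\in H}/p_b-\ind{b'\in H}$. Its second moment is thus at most $1/p_b-1$ if $b\in H$, and at most $1$ otherwise. In both cases it is at most $\min\{1/\tau,1/p_b-1\}$. Averaging over $b$ gives $\E\chi^2\le|\operatorname{supp}p|-1\le K$.

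The summands of $U$ are orthogonal, even given $b_1$, because for two distinct pairs some index other than $1$ lies in exactly one of them. This proves (ii), and it gives
\[
\E[U^2\mid b_1]\le\binom M2^{-2}\Bigl(\frac{M-1}\tau+\binom M2K\Bigr)\le\frac4{M^2}\Bigl(\frac2{M\tau}+K\Bigr).
\]
Since $\E[(n(H)-Mp(H))^2\mid b_1]\le M$, part (iii) follows from $(a+b)^2\le2a^2+2b^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:est}}

\textbf{Step 1: direct mode.}
The count $n_i$ is binomial and $|\bar r|\le\frac12$, so $q_i\E\hG_i^2\le(M(1-q_i)+q_i)/4\le M/4$. With $A^-$ the team of the first $M-1$ draws, exchangeability gives
\[
\langle\E\hG,q'\rangle+\tfrac12=M\sum_iq'_i\,\E\,r(A^-\cup\{i\})-(M-1)\E\,r(A).
\]
For the term $J$ of \eqref{eq:cover}, put $a=1-q(J)$ and $a'=1-q'(J)$. The coefficient of $w_J$ on the right is $1-Ma^{M-1}a'+(M-1)a^M$. By AM--GM it is at least $1-(a')^M$, with equality if $a=a'$. This is the concavity argument of \citet{pasteris}. If $V$ has negative entries, \eqref{eq:cover} holds for nonempty $A$ with only $w_{[K]}$ possibly negative. For that term $a=a'=0$, so the conclusion is unchanged.

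\textbf{Step 2: anchored mode with $\beta\ge1/4$.}
For $i\le K$ we have $\E\hG_i=\E\,r(A^-\cup\{i\})-\E\,r(A)$. Lemma~\ref{lem:coll}(i) therefore gives
\begin{equation}\label{eq:mean}
\E\hG_i+\E\hG_{K+1}=m_i .
\end{equation}
Since $Mp_i\ge x_i/4$, we get $x_i\E\hG_i^2\le x_i/(4Mp_i)\le1$. Lemma~\ref{lem:coll}(ii) gives $\E\hG_{K+1}^2\le K/M^2$. Finally, $\sum_ix_i\hG_i$ is $\bar r$ times the centered sum of the $M$ independent variables $x_{b_j}/(Mp_{b_j})\in[0,4]$, where $x_0=0$. Each has variance at most $4$, so $\E(\sum_ix_i\hG_i)^2\le M$.

\textbf{Step 3: anchored mode with $\beta<1/4$.}
By \eqref{eq:anchor}, $\pi_i\ge3x_i/4$, and hence $\|x\|_1\le4/3$. A union bound gives
\[
p_0^M\ge1-\sum_{i\ge1}g(p_i)\ge1-\beta\|x\|_1\ge2/3 .
\]
The disjoint events in \eqref{eq:small} thus have probabilities $\pi_ip_0^M\ge x_i/2$, and $A=\{i\}$ on the $i$th. It follows that \eqref{eq:mean} holds, that $x_i\E\hG_i^2\le2\alpha^2\le1$, and that $(\sum_ix_i\hG_i)^2\le4\alpha^2\le M$.

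\textbf{Step 4: the last coordinate.}
In both cases, the definition of $\hG_{K+2}$ and \eqref{eq:mean} give the stated identity. Since $\|x\|_1\le M$, we have $\|x\|_1\E\hG_{K+1}^2\le K/M$, and Minkowski's inequality gives $(\E\hG_{K+2}^2)^{1/2}\le\frac12+\sqrt M+\sqrt K$. \qed

\subsection{Mirror descent with signed estimates}

\begin{lemma}\label{lem:omd}
Let $T\ge6$ and $\Lambda=\max_{z\in\mathcal Z}\sum_a\sigma_a\sqrt{z_a}$. Suppose that $G_t=\E_t\hG_t$ is bounded and that $z_{t,a}\E_t\hG_{t,a}^2\le\sigma_a^2$. Then, for all $z^\star\in\mathcal Z$ and $n\le T$,
\[
\E\sum_{t=1}^n\langle G_t,z^\star-z_t\rangle\le4\Lambda\sqrt T .
\]
\end{lemma}

\begin{proof}
The set $\mathcal Z$ contains a positive point and the square root has infinite slope at zero, so all iterates are positive. First-order optimality gives $D(z^\star,z_1)\le\psi(z^\star)-\psi(z_1)\le2\Lambda$ and $D(z^\star,z_{t+1})\le D(z^\star,\tilde z)$.

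Put $\mu_a=\sqrt{z_{t,a}}\,G_{t,a}/(\sigma_a\sqrt T)$. Then $\E_t\zeta_a=\mu_a+1/T$ and $\E_t\zeta_a^2\le(T^{-1/2}+T^{-1})^2\le2/T$. Using $1/\phi(\zeta)=\phi(-\zeta)$ and $\phi(\zeta)\le1+\zeta+\zeta^2/2$, we obtain
\[
\E_t[1/\phi(\zeta_a)]\le1-\mu_a,\qquad\E_t[\phi(\zeta_a)]\le1+\mu_a+2/T .
\]
Substituting into the formula for $D$ gives
\begin{align*}
\E_tD(z^\star,\tilde z)-D(z^\star,z_t)
&\le\sum_a\sigma_a\Bigl(-\frac{z^\star_a\mu_a}{\sqrt{z_{t,a}}}+\sqrt{z_{t,a}}\Bigl(\mu_a+\frac2T\Bigr)\Bigr)\\
&\le\frac{\langle G_t,z_t-z^\star\rangle}{\sqrt T}+\frac{2\Lambda}T .
\end{align*}
Take expectations, sum over $t\le n$, and use $D\ge0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:reward}}

Both bounds are trivial for $T\le5$, so let $T\ge6$.

\textbf{Step 1: moments.}
Each block of $z_t$ carries the probability of its mode, and the estimate is divided by that probability. Hence $G_t$ is the concatenation of the two bounded mean vectors in Lemma~\ref{lem:est}, and $z_{t,a}\E_t\hG_{t,a}^2\le\sigma_a^2$. The same lemma gives $\langle G_t,z_t\rangle=\E_tr_t(A_t)-\frac12$. Note also that $\E\,r_t(A_t)=\E\,\Phi^{r_t}(q_t)$.

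\textbf{Step 2: comparators.}
If $q^\star$ attains $\OPT_Q$, then $z^\star=(q^\star,0)$ satisfies $\langle G_t,z^\star\rangle\ge\Phi^{r_t}(q^\star)-\frac12$. If $O$ attains $\OPT_{\team}$, take $z^\star=(0,y(\E\mathbf 1_O))$. Averaging Lemma~\ref{lem:linear} over $O$ and applying Lemma~\ref{lem:est} gives $\langle G_t,z^\star\rangle\ge\alpha\,\E\,r_t(O)-\frac12$. By Lemma~\ref{lem:omd}, the regret against either benchmark is at most $4\Lambda\sqrt T$.

\textbf{Step 3: the value of $\Lambda$.}
By Cauchy--Schwarz, $\sum_a\sigma_a\sqrt{z_a}$ is at most $\Lambda_1=\frac12\sqrt{MK}$ in the direct mode alone. This proves (b). In the anchored mode alone it is at most
\[
\Lambda_2=\sqrt{MK}+2\sqrt K+\sqrt M+\tfrac12\le3.4\sqrt{MK}.
\]
With both modes, $\Lambda\le\max_\theta(\sqrt\theta\,\Lambda_1+\sqrt{1-\theta}\,\Lambda_2)=(\Lambda_1^2+\Lambda_2^2)^{1/2}\le3.5\sqrt{MK}$. This proves (a). \qed

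\section{Proof of Theorem~\ref{thm:viol}}

\textbf{Step 1: part (a).}
Let $\bar\ell_t$ be the mean of $\ell_t$ given the past and the chosen mode. It lies in the convex set $S^{\ori}$, by Lemma~\ref{lem:anchor} or because $Q\subseteq Q^{\ori}$. Therefore $\mathcal R_2(T)\le\|\frac1T\sum_t(\ell_t-\bar\ell_t)\|$.

Under the same conditioning, $\ell_t^{(j)}$ is a function of at most $M+1$ independent variables, namely the draws and the anchor. Varying one of them moves $\ell_t^{(j)}$ within an interval of length $\bar c$. The Efron--Stein inequality bounds its variance by $(M+1)\bar c^2/4$. The differences $\ell_t-\bar\ell_t$ are orthogonal, so $\E[\mathcal R_2(T)^2]\le d(M+1)\bar c^2/(4T)$.

\textbf{Step 2: a standard drift bound.}
Suppose that adapted variables satisfy
\begin{equation}\label{eq:drift}
\xi_t\le\kappa,\qquad\E_t\xi_t^2\le-\kappa\,\E_t\xi_t .
\end{equation}
Since $e^a\le1+a+a^2$ for $a\le1$, we have $\E_te^{\xi_t/\kappa}\le1$. Hence $\Pr(\sum_t\xi_t>s)\le e^{-s/\kappa}$ and $\E(\sum_t\xi_t)_+^2\le2\kappa^2$. For part (b), it suffices to find, for each $j$, such a $\xi_t$ with $\kappa=\kappa_j$ that dominates the signed violation in round $t$. We drop the indices $j$ and $t$, and let $q\in Q^{\sur}$.

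\textbf{Step 3: lower constraints.}
Let $Y_1,Y_2$ be the costs of the first two draws. Then $\E Y_1\ge l$, so $\xi=\E Y_1-\max\{Y_1,Y_2\}$ satisfies $l-\ell\le\xi\le\bar c$. Moreover,
\[
-\E\xi=\tfrac12\E|Y_1-Y_2|\ge\Var(Y_1)/\bar c,\qquad\E\xi^2\le2\Var(Y_1).
\]
Thus \eqref{eq:drift} holds with $\kappa=2\bar c$.

\textbf{Step 4: upper constraints.}
Let $c_{\rm tot}=\sum_ic_i$. If $u=0$ or $u\ge\min\{c_{\rm tot},M\bar c\}$, then $\ell\le u$ almost surely and this coordinate contributes nothing. Otherwise put $\xi=\ell-u\le M\bar c$ and $\nu=u/c_{\rm tot}\in(0,1)$. Jensen's inequality and $(1-\nu/M)^M\ge(1-\nu/2)^2$ give
\[
\E\ell=\sum_ic_ig(q_i)\le c_{\rm tot}\,g(\nu/M)\le u(1-\nu/4).
\]
So $\delta=-\E\xi$ lies in $[u\nu/4,M\bar c]$. Activations are pairwise negatively correlated, because $1-q_i-q_k\le(1-q_i)(1-q_k)$. Hence $\Var(\ell)\le\sum_ic_i^2g(q_i)\le\bar cu$, and
\[
\E\xi^2\le\bar cu+\delta^2\le\bar c\,(4/\nu+M)\,\delta .
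\]
This is \eqref{eq:drift} with $\kappa=\kappa_j$. \qed

\section{Log-Barrier Algorithm and Proof of Theorem~\ref{thm:const}}\label{app:const}

Set $\varepsilon=1/(30M)$, $\tau=\varepsilon/K$, and $\eta=\varepsilon/(600M)$. The variant always plays the anchored sampler. Its state is $z=(x,\|x\|_1)$ with $x\in X$. It uses \eqref{eq:small} unchanged, and it replaces $\bar r$ by $r(A)$ and $\Gamma_0$ by $\Gamma_\tau$ in \eqref{eq:big}. The regularizer is $\psi(z)=-\sum_a\omega_a\ln z_a$, with $\omega_i=1$ for $i\le K$ and $\omega_{K+1}=K$. Let $D$ now denote its Bregman divergence. Starting from the minimizer $z_1$ of $\psi$, the variant sets
\[
\zeta_a=\eta z_{t,a}\hG_{t,a}/\omega_a,\qquad\tilde z_a=z_{t,a}/(1-\zeta_a),\qquad z_{t+1}=\arg\min_zD(z,\tilde z).
\]
Since $\Gamma_\tau\le1$ and $x_i\hG_i\le4M$, we always have $\zeta_a\le1/2$. The proof of Theorem~\ref{thm:viol}(a) applies unchanged. In Steps 1 and 2 we fix a round and write $F=\E\,r(A)$.

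\textbf{Step 1: bias.}
Let $\beta\ge1/4$, and let $F_j$ be the expected reward of the first $j$ tokens. Submodularity and exchangeability show that $F_j-F_{j-1}$ is nonincreasing in $j$. In the notation of Lemma~\ref{lem:coll} with $f=r$, they also give
\[
0\le f_i-f_{ii}\le F_{M-1}-F_{M-2}\le F/(M-1).
\]
At most $K$ tokens lie outside $H$, and their total mass is at most $\varepsilon$. Truncation therefore changes $\E\hG_{K+1}$ by at most $\varepsilon F/(M-1)$. Since $\|x\|_1\in[1,M]$ on $X$, equation \eqref{eq:mean} becomes
\begin{equation}\label{eq:bias}
\langle m,x'-x\rangle\le\langle\E\hG,z'-z\rangle+\varepsilon F\qquad\text{for }z'=(x',\|x'\|_1),\ x'\in X .
\end{equation}
For $\beta<1/4$ there is no bias, so \eqref{eq:bias} holds as well.

\textbf{Step 2: second moments are proportional to the reward.}
Every nonnegative symmetric function $W$ of the tokens satisfies
\begin{equation}\label{eq:decouple}
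\E[r(A)W]\le2F\,W^*,\qquad W^*=\max_b\E[W\mid b_1=b].
\end{equation}
To see this, fix the anchor and a set $J$ in \eqref{eq:cover}, and let $\nu$ be the probability that one draw hits $J$. The indicator that $A$ hits $J$ is at most $1$ and at most the number of draws in $J$. Its product with $W$ thus has mean at most $\min\{1,M\nu\}W^*\le2g(\nu)W^*$. Summing over $J$ with weights $w_J$ and averaging over the anchor proves \eqref{eq:decouple}.

For $\beta\ge1/4$, using $r^2\le r$ and $x_i\le4Mp_i$,
\[
\sum_a\frac{(z_a\hG_a)^2}{\omega_a}\le r(A)\Bigl(16\sum_i(n_i-Mp_i)^2+\frac{M^2\Gamma_\tau^2}K\Bigr).
\]
Given $b_1$, the sum over $i$ has mean at most $2+(M-1)\le2M$. By Lemma~\ref{lem:coll}(iii), the last term has conditional mean at most $488+M$. Then \eqref{eq:decouple} gives
\begin{equation}\label{eq:second}
\E\sum_a(z_a\hG_a)^2/\omega_a\le2F(33M+488)\le600MF .
\end{equation}
For $\beta<1/4$, the sum is at most $4\alpha^2r(A)\le2r(A)$, so \eqref{eq:second} holds again.

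\textbf{Step 3: mirror descent.}
Let $O$ attain $\OPT_{\team}$, and let $z^\star$ be the state of $x^\star=\E\mathbf 1_O$. Put $z'=(1-\varepsilon)z^\star+\varepsilon z_1$, with first block $x'$. Then $D(z',z_1)\le\psi(z')-\psi(z_1)\le2K\ln(1/\varepsilon)$. Since $-\ln(1-\zeta)\le\zeta+\zeta^2$ for $\zeta\le1/2$,
\begin{align*}
D(z',z_{t+1})-D(z',z_t)&\le\sum_a\omega_a\bigl(-\zeta_az'_a/z_{t,a}-\ln(1-\zeta_a)\bigr)\\
&\le\eta\langle\hG_t,z_t-z'\rangle+\sum_a\omega_a\zeta_a^2 .
\end{align*}
Summing and using \eqref{eq:second} yields
\[
\E\sum_t\langle\hG_t,z'-z_t\rangle\le2K\ln(1/\varepsilon)/\eta+\varepsilon T\,\E[\ALG].
\]

\textbf{Step 4: conclusion.}
Apply Lemma~\ref{lem:linear} to the random team that equals $O$ with probability $1-\varepsilon$ and is empty otherwise. Its activation vector is at most $x'$, and $m\ge0$. Together with \eqref{eq:bias} and Step 3, this gives
\[
(1-\varepsilon)\alpha T\,\OPT_{\team}\le(1+2\varepsilon)T\,\E[\ALG]+36000\,M^2K\ln(30M).
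\]
From $1-\alpha\le e^{-1-1/(2M+2)}$ we get $\alpha-(1-1/e)\ge1/(e(2M+3))\ge3\varepsilon$. Hence $(1-\varepsilon)\alpha/(1+2\varepsilon)\ge\alpha-3\varepsilon\ge1-1/e$, and dividing by $1+2\varepsilon$ proves the theorem. \qed

\section{Proof of Corollary~\ref{cor:ctx}}

A context visited $n$ times starts only epochs of length $2^k\le n$. Lemma~\ref{lem:omd} holds for prefixes, so epoch $k$ contributes at most $14\sqrt{MK2^k}$ against any fixed comparator, even if it is unfinished. These terms sum to at most $14(2+\sqrt2)\sqrt{MKn}\le48\sqrt{MKn}$. Summing over contexts with Cauchy--Schwarz gives the reward bound. The proof of Theorem~\ref{thm:viol}(a) uses only properties of single rounds and is unaffected by restarts. \qed

\section{Lower Bounds}

\subsection{Proof of Proposition~\ref{prop:lower}(a)}

We use the change of measure of \citet{auer}, with noise shared by the whole team as in \citet{cohen}.

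\textbf{Step 1: the instance.}
Let $\varepsilon=\frac1{16}\sqrt{K/(MT)}$, so that $M\varepsilon\le1/16$. Form a hidden set $\mathcal G$ by including each expert independently with probability $M/K\le1/8$. Let $r_t(A)=\ind{A\cap J_t\ne\emptyset}$, where the $J_t$ are independent given $\mathcal G$. With probability $1/4$ each, $J_t$ is $[K]$ or empty. Otherwise it contains each member of $\mathcal G$ independently with probability $\varepsilon$. The feedback for team $A$ is Bernoulli with mean
\[
\tfrac14+\tfrac12\bigl(1-(1-\varepsilon)^{|A\cap\mathcal G|}\bigr)\in[\tfrac14,\tfrac34].
\]
For $n\le M$, we have $\frac{31}{32}n\varepsilon\le1-(1-\varepsilon)^n\le n\varepsilon$.

\textbf{Step 2: the benchmark.}
Uniform routing on $\mathcal G$ selects at least $(1-1/e)\min\{|\mathcal G|,M\}$ members of $\mathcal G$ in expectation. Also $\E\min\{|\mathcal G|,M\}=M-\frac12\E\bigl||\mathcal G|-M\bigr|\ge M/2$. Therefore
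\[
\E\,\OPT_{\sur}\ge\tfrac14+\tfrac{31}{128}(1-1/e)M\varepsilon\ge\tfrac14+0.15M\varepsilon .
\]

\textbf{Step 3: the learner.}
Let $T_i$ count the rounds with $i\in A_t$, and put $a_i=\E[T_i\mid i\notin\mathcal G]$. Since $\sum_iT_i\le MT$, we have $\frac1K\sum_ia_i\le8MT/(7K)\le T/7$.

Fix the status of all experts except $i$. Adding $i$ to $\mathcal G$ changes the feedback mean by at most $\varepsilon/2$, and only when $i\in A_t$. Each such round contributes at most $4\varepsilon^2/3$ to the relative entropy of the histories. Pinsker's inequality, followed by Jensen's inequality over the other experts, gives
\[
\E[T_i\mid i\in\mathcal G]\le a_i+T\sqrt{2\varepsilon^2a_i/3}.
\]
The average of the right side over $i$ is at most $T(\frac17+\frac1{16}\sqrt{16/21})\le T/5$. Thus $\E\sum_t|A_t\cap\mathcal G|\le MT/5$ and $\E[\ALG]\le\frac14+0.1M\varepsilon$. The expected regret is at least $M\varepsilon T/20=\sqrt{MKT}/320$, and some fixed reward sequence attains at least this value. \qed

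\subsection{Proof of Proposition~\ref{prop:lower}(b)}

Let $\mu=Mg(1/M)\ge5M/8$. By concavity, this is the largest expected team size, and uniform routing attains it. Take $d$ identical lower constraints with $c_i^{(j)}=\bar c$ and $l_j=\bar c\mu$. Let $\mu-\delta_t$ be the mean of $|A_t|$ given the past and $q_t$, so that $\delta_t\ge0$. Put $\Delta=\sum_t\delta_t$ and $Z=\sum_t(\mu-\delta_t-|A_t|)$. Then
\[
T\,\mathcal R_2(T)=\bar c\sqrt d\,(Z+\Delta)_+,\qquad\E(Z+\Delta)_+\ge\max\{\E\Delta,\tfrac12\E|Z|\}.
\]
If $\E\Delta\ge MT/32$, we are done, so assume otherwise.

In one round, at least $2|A|-M$ experts are drawn exactly once. Hence $\E|A|-\E|A^-|\ge\frac14-2\delta_t/M$. Apply Lemma~\ref{lem:coll} with $p=q_t$ and $f(A)=|A|$. Since $\E\Gamma_0=0$ and $\E\Gamma_0^2\le2/M$, Cauchy--Schwarz bounds the conditional variance from below:
\[
\Var|A_t|\ge\frac M2\Bigl(\frac14-\frac{2\delta_t}M\Bigr)_+^2\ge\frac M{32}-\frac{\delta_t}2 .
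\]
It follows that $\E Z^2\ge MT/64$. Revealing the draws one at a time writes $Z$ as a sum of $MT$ martingale differences bounded by $1$. Integrating Azuma's tail bound gives $\E Z^4\le16(MT)^2$. By H\"older's inequality, $\E|Z|\ge(\E Z^2)^{3/2}/(\E Z^4)^{1/2}\ge2^{-11}\sqrt{MT}$. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

For every fixed $a>0$, it is NP-hard to approximate set cover on $n$ elements within $(1-a)\ln n$ \citep{dinur}. We adapt the set-cover reduction of \citet{pasteris} to a budget that holds only on average. Put $\lambda=-\ln(1/e-\varepsilon/2)>1$, and fix $\delta\in(0,1/2)$ with $1+2\delta<\lambda$. By trying all values, we may assume that the optimal cover size $k$ is known.

The experts are the sets, the budget is $u=k$, and $M=\lceil k\ln(4/\varepsilon)\rceil$. We proceed in phases. Within a phase, every $r_t(A)$ is the fraction of the still uncovered elements that $A$ covers. Uniform routing on an optimal cover is feasible, so $\OPT_{\ori}\ge1-\varepsilon/4$. Run the learner for a polynomial horizon at which both errors are at most $\min\{\varepsilon/4,\delta\}$, and keep the team of a uniformly random round. Its expected size is at most $(1+\delta)k$. Its expected reward is at least $1-1/e+\varepsilon/2=1-e^{-\lambda}$.

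After $L=\lceil\lambda^{-1}\ln(4n/\delta)\rceil$ phases, the expected number of uncovered elements is at most $\delta/4$. By Markov's inequality, more than $(1+2\delta)kL$ sets are kept with probability at most $1-\delta/2$. So with probability at least $\delta/4$ we obtain a cover of size at most
\[
(1+2\delta)kL=\Bigl(\frac{1+2\delta}\lambda+o(1)\Bigr)k\ln n .
\]
Repeating a constant number of times makes the failure probability less than $1/3$. Since $(1+2\delta)/\lambda<1$, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

\end{document}
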